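# Oblivious Transfer Capacity Can Require Infinitely Many Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of noiseless communication are needed to attain the oblivious transfer (OT) capacity of a noisy channel against the passive adversary. We construct one discrete memoryless channel, with finite alphabets, whose OT capacity is not attained with any bounded number of rounds. Its OT capacity equals its Shannon capacity, and the best $T$-round rate falls short by $2^{-\Theta(T)}$. The converse allows vanishing error and leakage, messages of any length, and channel uses interleaved with the messages in any fixed schedule. For an arbitrary discrete memoryless channel, we also derive a single-letter upper bound on the $T$-round OT capacity that depends on $T$.

## I. Introduction

Oblivious transfer (OT) is a complete primitive for two-party secure computation [1], and a noisy channel suffices to realize it with information-theoretic security [2]. Nascimento and Winter [3] measured the efficiency of this realization by the OT capacity, the largest string length that can be transferred per channel use. General upper bounds were given by Ahlswede and Csiszár [4] and by Rao and Prabhakaran [5].

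Several recent lower bounds rely on interaction. Suda, Watanabe, and Yamaguchi [6] improved the known rates of binary symmetric and binary symmetric erasure channels by a recursion in which every additional round adds rate. Suda and Watanabe [7] developed this method further. On the other hand, Koyama and Watanabe [8] surpassed these rates for a range of binary symmetric channels with a constant number of messages. It is therefore unclear whether long interaction is required by the problem or only by particular constructions. The question of whether multiple rounds are necessary was raised in [6], which also observed that the known upper bounds cannot settle it because they ignore the number of rounds.

In this paper, we show that even for a single fixed channel, no finite number of rounds need be enough. Let $C_T$ denote the OT capacity with $T$ rounds, defined in Section II. We give an explicit finite channel $W_*$ and a constant $c>0$ such that $C_{\mathtt{OT}}(W_*)=\log 7500$ and
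$$
c\,2^{-57T}\ \le\ C_{\mathtt{OT}}(W_*)-C_T(W_*)\ \le\ 3\cdot 4^{-T}\log 7500\qquad\text{for all }T\ge1. \tag{1}
$$
Thus $\Theta(\log(1/\Delta))$ rounds are necessary and sufficient to come within $\Delta$ of the capacity. We also prove a round-dependent upper bound for every discrete memoryless channel (DMC).

Unbounded interaction is known to help in distributed function computation, by work of Ma and Ishwar [9] and of Braverman, Garg, Pankratov, and Weinstein [10]. There the bounded-round rates have single-letter formulas, whereas none is known for OT. Basu, Khorasgani, Maji, and Nguyen [11] constructed, for each $r$, a randomized function whose secure evaluation without noisy resources needs $r$ rounds.

Our proof borrows three ideas. The first is the four-point configuration of Aumann and Hart [12] and Tartar [13], which a martingale moving one coordinate at a time can reach almost surely but not in bounded time. The second is the consistency test of two-prover proof systems [14]. The third is conditioning on a few random coordinates to remove correlations [15], [16]. What is new is a channel that forces every nearly optimal OT protocol to generate such a martingale, and the converse argument that extracts it.

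Section II defines the $T$-round OT capacity. Section III presents the channel and a recursive protocol for it. Section IV gives the general upper bound, and Section V proves the left inequality in (1). Section VI discusses the results.

## II. Problem Formulation

Alphabets are finite and logarithms are to base 2. We write $I(X\wedge Y)$ for mutual information, $d_{\mathtt{var}}$ for variational distance, $h$ for binary entropy, and $\bar b=b\oplus1$. The Shannon capacity of a DMC $W:\mathcal X\to\mathcal Y$ is $C=C(W)$.

The sender $\mathcal P_1$ holds independent uniform strings $K_0,K_1\in\{0,1\}^l$, and the receiver $\mathcal P_2$ holds an independent uniform bit $B$. Both may use private randomness. They use $W$ a total of $n$ times, with input $X^n$ and output $Y^n$, and exchange noiseless messages $\Pi$. Then $\mathcal P_2$ outputs $\hat K=\hat K(Y^n,\Pi,B)$. As in [6], the protocol is $(\varepsilon,\delta_1,\delta_2)$-secure if
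$$
\Pr(\hat K\ne K_B)\le\varepsilon, \tag{2}
$$
$$
d_{\mathtt{var}}(P_{K_{\bar B}Y^n\Pi B},\,P_{K_{\bar B}}\times P_{Y^n\Pi B})\le\delta_1, \tag{3}
$$
$$
d_{\mathtt{var}}(P_{BK_0K_1X^n\Pi},\,P_B\times P_{K_0K_1X^n\Pi})\le\delta_2. \tag{4}
$$
A rate $R$ is achievable if, for all $\varepsilon,\delta_1,\delta_2>0$ and all large $n$, there is such a protocol with $l\ge nR$. The supremum of achievable rates is $C_{\mathtt{OT}}(W)$. By [4, Theorem 1],
$$
C_{\mathtt{OT}}(W)\le C(W). \tag{5}
$$

A *$T$-round protocol* has phases $t=0,\dots,T$ of predetermined lengths $n_t\ge0$, with $\sum_t n_t=n$. In phase $t$, $\mathcal P_1$ sends $n_t$ symbols over $W$ and a noiseless message $G_t$. If $t<T$, then $\mathcal P_2$ replies with a noiseless message $F_t$. Each action may depend on everything its party has seen, and message lengths are unrestricted. So $T$ counts the receiver's messages, and the standard protocol for erasure channels has $T=1$. We define $C_T(W)$ as the supremum of rates achievable by $T$-round protocols.

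## III. A Channel and a Recursive Protocol

### The channel

A *word* is a string $z=(z_0,z_1,z_2,z_3)\in\{0,1\}^4$, and its four positions are called *cells*. A *question* $r\in\{1,2,3\}$ *covers* the cells $r-1$ and $r$. We write $z|_r=(z_{r-1},z_r)$. Let
$$
\beta(z)=1+\sum_{r=1}^3(z_{r-1}\oplus z_r),\qquad \alpha(z)=2\beta(z)\bmod 5 .
$$
Thus $\beta(z)$ is the number of runs of $z$, and $(\beta(z),\alpha(z))$ belongs to
$$
\mathcal T=\{(1,2),\,(2,4),\,(3,1),\,(4,3)\}.
$$
No two points of $\mathcal T$ have the same first coordinate or the same second coordinate.

**Input.** An input $x$ of $W_*$ has two halves, indexed by $j\in\{0,1\}$. Half $j$ consists of

- a question $r^j$;
- a bit $\rho^j_c$ for each of the two cells $c$ covered by $r^j$;
- a symbol $e^j_z\in\mathbb Z_5$ for each word $z$.

We call $x$ *special* if $\{r^0,r^1\}=\{1,3\}$. A special $x$ is admitted as an input only if the bit
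$$
\mathbf 1\big[\,((e^0_z-e^1_z)\bmod 5)<\alpha(z)\,\big] \tag{6}
$$
is the same for all 16 words $z$. We denote this bit by $u(x)$. Other inputs are unrestricted, and for them $u(x)=0$. Let $q(x)=(r^0,r^1,\rho^0,\rho^1)$, which takes 144 values.

**Output.** The channel draws a uniform *state* $(j,v)\in\{0,1\}\times\{0,1\}^2$. We call $j$ the *half index*, and we index the bits of $v$ by the cells covered by $r^j$. The output displays

1. the state $(j,v)$ and the question $r^j$;
2. for each cell $c$ covered by $r^j$, the bit $\rho_c^{j\oplus v_c}$ if $r^{\bar j}$ also covers $c$, and the bit $\rho_c^j$ otherwise;
3. the symbols $e^j_z$ for the four words with $z|_{r^j}=v$.

In item 2 only the values of the bits are displayed. There are $8\cdot3\cdot4\cdot5^4=8\cdot7500$ outputs, and $H(Y|X)=3$. Hence $C(W_*)\le\log7500$.

Let $\mathcal B_{j,z}$ be the set of the 7500 outputs that have half index $j$ and satisfy $v=z|_r$, where $r$ is the displayed question. Let $y_{j,z}(x)\in\mathcal B_{j,z}$ be the output of $x$ in the state $(j,z|_{r^j})$.

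For $0<\alpha<5$, define an input distribution $P_\alpha$ as follows. Draw $U\sim\mathrm{Bern}(\alpha/5)$ and, independently, a uniform $q$. If $\{r^0,r^1\}=\{1,3\}$, draw the symbols $e^j_z$ uniformly subject to $u(x)=U$. Otherwise draw them uniformly.

**Lemma 1.** *If $X\sim P_{\alpha(z)}$, then $(y_{0,z}(X),y_{1,z}(X))$ is uniform on $\mathcal B_{0,z}\times\mathcal B_{1,z}$.*

*Proof.* The two questions are independent and uniform, so condition on them. At a cell $c$ covered by both, the two outputs display $\rho_c^{z_c}$ and $\rho_c^{1\oplus z_c}$. Hence the four displayed bits are the four bits of $(\rho^0,\rho^1)$ in some order. They are uniform and independent of the symbols.

If the input is not special, the displayed symbols are uniform as well. If it is special, $z$ is the only word whose symbol is displayed in both outputs. Given $U$, the pairs $(e^0_w,e^1_w)$ are independent over the words $w$, and each entry of each pair is uniform. So the six displayed symbols with $w\neq z$ are uniform and independent of $(e^0_z,e^1_z)$. This last pair is uniform because $\Pr(U=1)=\alpha(z)/5$. ∎

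### The protocol

By Lemma 1, a channel use yields two independent keys of $\log 7500$ bits once the receiver has announced a word $z$ that matches the public distribution of $U$. The parties reach such a match by taking turns to release partial information.

They use the usual splitting rule. Suppose a private bit has public distribution $\mathrm{Bern}(\pi)$, where $\pi=\sum_k w_k\pi_k$ is a convex combination. Its holder announces $k$ with probability $w_k\pi_k/\pi$ if the bit is 1, and with probability $w_k(1-\pi_k)/(1-\pi)$ if it is 0. Then $k$ has probability $w_k$, and the posterior of the bit is $\mathrm{Bern}(\pi_k)$.

**Protocol 1.** Steps 1–3 are run independently and in parallel on all $n$ positions.

1. $\mathcal P_1$ draws $(U,X)$ as in the definition of $P_2$ and sends $X$. $\mathcal P_2$ receives an output with state $(J,V)$. Let $D$ be the XOR of the two bits of $V$.

2. The parties maintain a public point $(\beta,\alpha)$ such that, given the transcript, $D\sim\mathrm{Bern}((\beta-1)/3)$ and $U\sim\mathrm{Bern}(\alpha/5)$. It starts at $(5/2,2)$. Until it enters $\mathcal T$, $\mathcal P_2$ splits on $D$ and $\mathcal P_1$ splits on $U$ as follows.

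| Point | Speaker | Stop at | Continue at | Stopping probability |
|---|---|---|---|---|
| $(5/2,2)$ | $\mathcal P_2$ | $(1,2)$ | $(3,2)$ | $1/4$ |
| $(3,2)$ | $\mathcal P_1$ | $(3,1)$ | $(3,3)$ | $1/2$ |
| $(3,3)$ | $\mathcal P_2$ | $(4,3)$ | $(2,3)$ | $1/2$ |
| $(2,3)$ | $\mathcal P_1$ | $(2,4)$ | $(2,2)$ | $1/2$ |
| $(2,2)$ | $\mathcal P_2$ | $(1,2)$ | $(3,2)$ | $1/2$ |

3. When the point stops at $(\beta,\alpha)\in\mathcal T$, $\mathcal P_2$ draws $Z$ uniformly among the words with $\beta$ runs and $Z|_{r^J}=V$. It announces $Z$ and $\hat J=J\oplus B$, in the same message if its own split caused the stop, and in its next message otherwise. The position is then *finished*.

4. After $T$ messages of $\mathcal P_2$, unfinished positions are discarded. At each finished position, $\mathcal P_1$ computes the key symbols $S_b\in\mathbb Z_{7500}$, $b=0,1$, where $S_b$ is the index of $y_{\hat J\oplus b,Z}(X)$ in $\mathcal B_{\hat J\oplus b,Z}$. It sends $K_b$, written in base 7500, under a one-time pad with the symbols $S_b$. If there are too few finished positions, it aborts.

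**Theorem 2.** *For every $T\ge1$,*
$$
C_T(W_*)\ge(1-3\cdot4^{-T})\log7500 .
$$
*Consequently, $C_{\mathtt{OT}}(W_*)=C(W_*)=\log7500$.*

*Proof.* Consider one position. Initially $(U,X)$, $D$, the first bit of $V$, $J$, and $B$ are independent. Each announcement in Step 2 depends only on the transcript and on one of $U$ and $D$. Hence this independence persists given the transcript, and at the point $(\beta,\alpha)$ we have $X\sim P_\alpha$.

Suppose the point has stopped. Then $V$ has a uniform first bit, and its two bits differ with probability $(\beta-1)/3$. For every $r$, this is also the distribution of $z|_r$ for a uniform word $z$ with $\beta$ runs. Therefore $Z$ is uniform among these words and independent of $(U,X,J,B)$. Since $\hat J$ is uniform, $(\hat J,Z)$ is independent of $(U,X,B)$. Thus the view of $\mathcal P_1$ is independent of $B$, and $\delta_2=0$.

The receiver's output is $y_{\hat J\oplus B,Z}(X)$, which is equivalent to $S_B$ given the transcript and $B$. Since $\alpha=\alpha(Z)$, Lemma 1 shows that $S_0$ and $S_1$ are independent and uniform given the transcript and $B$. The positions are independent given $B$. So $\delta_1=0$, and $\mathcal P_2$ recovers $K_B$ unless the protocol aborts.

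A position is unfinished only if it survives $2T-1$ splits, which has probability $\frac34 2^{-(2T-2)}=3\cdot4^{-T}$. The law of large numbers gives the stated rate. Letting $T\to\infty$ and using (5) proves the last claim. ∎

## IV. Upper Bound for $T$-Round Protocols

In this section $W$ is an arbitrary DMC. The sender cannot distinguish $B=0$ from $B=1$, so the two executions can be coupled to share the sender's view. This produces one input sequence with two output sequences.

An *$(N,T)$-scheme* is a tuple of random variables $(X^N,Y_0^N,Y_1^N,M_0,\dots,M_{2T})$ with $P_{Y_b^N|X^N}=W^N$ for $b=0,1$. No Markov condition is imposed. Write $M=(M_0,\dots,M_{2T})$. The *loss* of the scheme is $\max_b\mathrm{Loss}_b$, where
$$
\begin{aligned}
\mathrm{Loss}_b={}&\big[NC-I(X^N\wedge Y_b^N)\big]+\sum_{t\text{ even}}I(M_t\wedge Y_b^N|M_{<t})\\
&+\sum_{t\text{ odd}}I(M_t\wedge X^N|M_{<t})+I(Y_0^N\wedge Y_1^N|M).
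\end{aligned}\tag{7}
$$
Every term is nonnegative.

**Lemma 3.** *If $\Delta>C(W)-C_T(W)$, then for arbitrarily large $N$ there is an $(N,T)$-scheme with loss at most $(T+1)\Delta N$.*

*Proof.* Take $T$-round protocols with $l\ge nR$, where $R>C-\Delta$, and with $\varepsilon,\delta_1,\delta_2\to0$. Replace each party's rule by the conditional distribution of its next action given its inputs, observations, and earlier actions. This preserves the joint distribution, so we may assume that each action uses fresh randomness.

Let $X^{(t)},Y^{(t)}$ be the channel blocks of phase $t$, let $A_t=(K_0,K_1,X^{(\le t)})$, and let $\Pi_t$ be the transcript before phase $t$. Take $F_T$ to be constant, so that $\Pi_{T+1}=\Pi$. Under the distribution $P^{(b)}$ of the protocol given $B=b$, set
$$
\Phi_t=I(A_{t-1}\wedge Y^{(<t)}|\Pi_t).
$$
Then $\Phi_0=0$. The pair $(X^{(t)},G_t)$ is generated from $(A_{t-1},\Pi_t)$, and $F_t$ is generated from $(Y^{(\le t)},\Pi_t,G_t)$. The chain rule therefore gives
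$$
\begin{aligned}
\Phi_{t+1}={}&\Phi_t-I(G_t\wedge Y^{(<t)}|\Pi_t)-I(F_t\wedge A_t|\Pi_t,G_t)\\
&+\big[H(Y^{(t)}|Y^{(<t)},\Pi_t,G_t)-H(Y^{(t)}|X^{(t)})\big].
\end{aligned}
$$
The bracket is at most $I(X^{(t)}\wedge Y^{(t)})-I(\Pi_t,G_t\wedge Y^{(t)})$, and hence at most $n_tC$.

Choose a phase $\tau$ with $N:=n_\tau\ge n/(T+1)$. Take its blocks as $X^N,Y_b^N$, and put
$$
M_0=(\Pi_\tau,G_\tau),\quad M_1=F_\tau,\quad M_2=G_{\tau+1},\quad\dots,
$$
padded with constants, so that $M=\Pi$. Let $\mathrm{Loss}_b'$ denote (7) without its last term. Summing the recursion and dropping nonnegative terms yields, under $P^{(b)}$,
$$
I(A_T\wedge Y^n|\Pi)\le nC-\mathrm{Loss}'_b. \tag{8}
$$

Now draw $(A_T,\Pi,Y_0^n)$ from $P^{(0)}$. Draw $Y_1^n$ from $P^{(1)}(\cdot|A_T,\Pi)$, conditionally independently of $Y_0^n$, and arbitrarily where this conditional distribution is undefined. By (4), the distribution of $(A_T,\Pi,Y_1^n)$ is within $2\delta_2$ of $P^{(1)}$.

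Conditional entropy is continuous uniformly in the conditioning alphabet: a change of $\theta$ in variational distance changes $H(O|O')$ by $O(\theta\log|\mathcal O|+1)$. So (8) holds in this coupling for both $b$, up to $o(n)$. By conditional independence,
$$
\begin{aligned}
I(A_T\wedge Y_b^n|\Pi)&=I(Y_0^n\wedge Y_1^n|\Pi)+I(A_T\wedge Y_b^n|Y_{\bar b}^n,\Pi)\\
&\ge I(Y_0^n\wedge Y_1^n|\Pi)+H(K_b|Y_{\bar b}^n,\Pi)-H(K_b|Y_b^n,\Pi)\\
&\ge I(Y_0^n\wedge Y_1^n|\Pi)+nR-o(n).
\end{aligned}
$$
The last step uses (2), (3), Fano's inequality, and continuity. Combining this with (8) gives $\mathrm{Loss}_b\le n(C-R)+o(n)$.

Finally, the distribution of $(X^N,Y_1^N)$ is within $4\delta_2$ of $P_{X^N}W^N$. We make it exactly $P_{X^N}W^N$ by changing $Y_1^N$ with probability at most $4\delta_2$. This changes the loss by $o(n)$. For large $n$ the loss is at most $n\Delta\le(T+1)\Delta N$. ∎

To pass to a single letter, we condition on randomly chosen coordinates. A *sample* of a sequence $G^N$ is a pair $(i,G_i)$, where $i$ is a fresh uniform index in $\{1,\dots,N\}$. The symbol $\iota$ denotes one more independent uniform index.

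Let $G^N,O,O'$ be functions of a scheme. Let $E$ be a list of $m$ samples of sequences determined by the scheme, with values in alphabets of size at most $2^L$. Given the indices, $E$ has entropy at most $mL$. Hence
$$
H(G_\iota|\iota,O,E)\ge\frac{H(G^N|O)-mL}{N}, \tag{9}
$$
$$
I(O'\wedge G^N|O,E)\le I(O'\wedge G^N|O)+mL. \tag{10}
$$

Let $\lambda_T(W)$ be the infimum of the loss over all $(1,T)$-schemes.

**Theorem 4.** *Let $W$ be a DMC and $L=\log(|\mathcal X||\mathcal Y|^2)$. If $\lambda_T(W)>0$, then*
$$
C_T(W)\le C(W)-\frac{k^{-k}}{3(T+1)},\qquad k=1+\left\lceil\frac{4(T+1)L}{\lambda_T(W)}\right\rceil .
$$
*In particular, $C_T(W)=C(W)$ is possible only if $\lambda_T(W)=0$.*

*Proof.* The hypothesis implies $L\ge1$. Suppose the bound fails, and let $\delta=k^{-k}/3$. Lemma 3 gives an $(N,T)$-scheme with loss at most $N\delta$ and $N\delta\ge1$.

Let $\omega_i=(X_i,Y_{0,i},Y_{1,i})$, and let $E^s$ be the first $s$ of a sequence of samples of $\omega^N$. The functions
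$$
g_t(s)=H(\omega_\iota|\iota,M_{\le t},E^s),\qquad 0\le t\le2T,
$$
are nonincreasing and take values in $[0,L]$. So for some $s=\lceil N\delta\rceil k^a$ with $0\le a<k$,
$$
\sum_t\big[g_t(s)-g_t(ks)\big]\le(2T+1)L/k. \tag{11}
$$

Fix $t$ and write $\mathcal C=(M_{\le t},E^s)$. Let $G^N$ be $X^N$ or $Y_b^N$, and let $O$ be a function of the scheme. For $s<m\le ks$, let $\Gamma_m$ consist of the index and the $G$-component of the $m$th sample, and let $\Gamma_{<m}=(\Gamma_{s+1},\dots,\Gamma_{m-1})$. Then
$$
I(O\wedge G_\iota|\iota,\mathcal C)=I(O\wedge\Gamma_m|\mathcal C)\le I(O\wedge\Gamma_m|\mathcal C,\Gamma_{<m})+I(\Gamma_m\wedge\Gamma_{<m}|\mathcal C).
$$
The last term is at most $g_t(s)-g_t(ks)$. The first terms on the right sum over $m$ to at most $I(O\wedge G^N|\mathcal C)$. Averaging over $m$ and using (10), we obtain
$$
I(O\wedge G_\iota|\iota,\mathcal C)\le\frac{I(O\wedge G^N|M_{\le t})+sL}{(k-1)s}+g_t(s)-g_t(ks). \tag{12}
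$$

Form a $(1,T)$-scheme from $\omega_\iota$ and the messages, with $M_0$ replaced by $M_0'=(\iota,E^s,M_0)$. Apply (12) with $O=M_{t+1}$ for $t<2T$, and with $(O,G^N)=(Y_1^N,Y_0^N)$ for $t=2T$. Since $s\ge N\delta$, (11) shows that the terms for $M_1,\dots,M_{2T}$ and the last term of (7) total at most
$$
\frac{1+(2T+1)L}{k-1}+\frac{(2T+1)L}{k}\le\frac{(4T+3)L}{k-1}.
$$
By (9), the two remaining terms total
$$
C+H(Y_{b,\iota}|X_\iota)-H(Y_{b,\iota}|M_0')\le\delta+\frac{sL}{N}\le3\delta Lk^{k-1}=\frac Lk .
$$
So the loss is less than $4(T+1)L/(k-1)\le\lambda_T(W)$, a contradiction. ∎

## V. Necessity of Infinitely Many Rounds

We return to $W_*$, so that $C=\log7500$. In this section all constants hidden in $O(\cdot)$ are absolute.

**Theorem 5.** *There is a constant $c>0$ such that, for every $T\ge1$,*
$$
C_T(W_*)\le C_{\mathtt{OT}}(W_*)-c\,2^{-57T}.
$$

We first show that, in a scheme with small loss, the two outputs at a typical position agree with a single word. This places the end of a certain martingale near $\mathcal T$. We then show that this martingale cannot get there in $2T$ steps.

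### The two outputs determine a word

A *short output* is an output with its four symbols $e^j_z$ removed. It is determined by $q$ and the state. Two short outputs are *compatible* if some $q$ can produce both. A set of short outputs is *complete* if every $q$ can produce one of its members.

**Lemma 6.** *Let $\mathcal H_0,\mathcal H_1$ be complete, and suppose every member of $\mathcal H_0$ is compatible with every member of $\mathcal H_1$. Then there is a pair $(j,z)$ such that, for $b=0,1$, every member of $\mathcal H_b$ is the short form of an output in $\mathcal B_{j\oplus b,z}$. Either set alone determines $(j,z)$.*

*Proof.* Suppose $y_0\in\mathcal H_0$ and $y_1\in\mathcal H_1$ have the same half index $j$. By compatibility they have the same question $r$. For $b=0,1$, choose $q_b$ with $r^j\ne r$ and $r^{\bar j}=b+1$, and let $y_b'\in\mathcal H_b$ be produced by $q_b$. Since $y_b'$ is compatible with $y_{\bar b}$, its half index is $\bar j$, and so its question is $b+1$. Then $y_0'$ and $y_1'$ are incompatible, a contradiction.

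Hence, for some $j$, all members of $\mathcal H_b$ have half index $j\oplus b$. By completeness, every question occurs in each $\mathcal H_b$.

Next suppose the questions $r,r'$ of $y_0\in\mathcal H_0$ and $y_1\in\mathcal H_1$ both cover a cell $c$, and their values $v_c$ differ. Restrict attention to those $q$ with $(r^j,r^{\bar j})=(r,r')$. At cell $c$, the two outputs display the same variable $\rho_c^i$. By compatibility they display the same value $a$.

For $b=0,1$, choose such a $q_b$ with $\rho_c^i=\bar a$ and $\rho_c^{\bar i}=b$, and let $y_b'\in\mathcal H_b$ be produced by it. This output has the same half index and question as $y_b$. It cannot display $\rho_c^i$, since it is compatible with $y_{\bar b}$. So it displays $\rho_c^{\bar i}=b$. Again $y_0'$ and $y_1'$ are incompatible, a contradiction.

Thus all members of $\mathcal H_0\cup\mathcal H_1$ whose question covers $c$ share one value $v_c=z_c$. Each set contains every question, so each determines $z$. ∎

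**Lemma 7.** *Let $(X,Y_0,Y_1,S)$ satisfy $W_*(Y_b|X)>0$ almost surely for $b=0,1$, and*
$$
H(q(X)|S)\ge\log144-\eta,\qquad I(Y_0\wedge Y_1|S)\le\eta .
$$
*Then there are functions $j(S),z(S)$ such that the set $\mathcal A(S)=\mathcal B_{j(S),z(S)}\times\mathcal B_{j(S)\oplus1,z(S)}$ satisfies*
$$
\Pr\big((Y_0,Y_1)\notin\mathcal A(S)\big)=O(\sqrt\eta).
$$

*Proof.* Given $S=s$, let $\theta(s)$ be the variational distance of $(Y_0,Y_1)$ from the product of its marginals. Let $\theta'(s)$ be the variational distance of $q(X)$ from uniform. By Pinsker's inequality, both have mean at most $\sqrt\eta$. Put $\gamma=1/2304$. Outside a set of $s$ of probability $O(\sqrt\eta)$, we have $\theta'(s)\le1/288$ and $\theta(s)<\gamma^2$. Fix such an $s$.

Let $\mathcal H_b$ be the set of short outputs that have probability at least $\gamma$ for $Y_b$. Every $q$ has probability at least $1/288$ and produces eight short outputs, so $\mathcal H_b$ is complete. Incompatible pairs have joint probability zero, so their total product probability is at most $\theta(s)<\gamma^2$. Hence Lemma 6 applies and gives a pair $(j,z)$.

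If a short output is compatible with all of $\mathcal H_{\bar b}$, we may add it to $\mathcal H_b$ and apply Lemma 6 again. It therefore comes from $\mathcal B_{j\oplus b,z}$. Every other short output is incompatible with some member of $\mathcal H_{\bar b}$, which gives
$$
\gamma\Pr(Y_b\notin\mathcal B_{j\oplus b,z}\mid S=s)\le\theta(s).
$$
Averaging over $s$ completes the proof. ∎

### The four points cannot be reached quickly

The next lemma is a quantitative form of the obstruction in [12], [13]. Distances are in the maximum norm.

**Lemma 8.** *Let $p_t=(\beta_t,\alpha_t)$, $0\le t\le m$, be a martingale in $\mathbb R^2$. Suppose that $\mathbb E|\beta_0-\frac52|\le\xi$, that $\mathbb E\operatorname{dist}(p_m,\mathcal T)\le\xi$, and that for each $t\ge1$,*
$$
\min\big\{\mathbb E|\beta_t-\beta_{t-1}|,\ \mathbb E|\alpha_t-\alpha_{t-1}|\big\}\le\xi .
$$
*Then $\xi\ge7^{-m}/4$.*

*Proof.* Let $d_t=\mathbb E\operatorname{dist}(p_t,\mathcal T)$. Fix $t\ge 1$ and suppose $\mathbb E|\beta_t-\beta_{t-1}|\le\xi$; the other case is identical. Let $\tau\in\mathcal T$ be nearest to $p_t$. Let $\tau^*\in\mathcal T$ have first coordinate nearest to $\beta_{t-1}$.

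If $\tau\ne\tau^*$, the first coordinate of $\tau$ is at least $1/2$ away from $\beta_{t-1}$. So $\Pr(\tau\ne\tau^*)\le2(d_t+\xi)$. The point $\tau^*$ is determined at time $t-1$, and $\mathcal T$ has diameter 3. By Jensen's inequality,
$$
d_{t-1}\le\mathbb E\|p_{t-1}-\tau^*\|\le\mathbb E\|p_t-\tau^*\|\le d_t+6(d_t+\xi).
$$
Hence $d_{t-1}+\xi\le7(d_t+\xi)$, and so $\frac12\le d_0+\xi\le2\cdot7^m\xi$. ∎

### Proof of Theorem 5

The sampling in Theorem 4 loses too much to give an exponential bound, so we use a more efficient version specific to $W_*$. Let $0<\delta<1$, and suppose there are $(N,T)$-schemes with loss at most $N\delta$ for arbitrarily large $N$. We show that, for an absolute constant $c_1>0$,
$$
\delta\ge c_1(T+1)^{-5}\,7^{-20T}. \tag{13}
$$
Fix such a scheme with $N\delta\ge1$. Write $\Omega_i=(Y_{0,i},Y_{1,i})$, $Q_i=q(X_i)$, and $\kappa=\delta^{1/5}$. Note that $h(\theta)=O(\kappa)$ whenever $\theta=O(\delta^{1/4})$.

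**Step 1: Entropy bounds.** For any function $f$ of $X^N$, the chain rule gives
$$
I(f\wedge Y_b^N|M_{\le t})\ge I(f\wedge Y_b^N|M_{<t})-\min\big\{I(M_t\wedge Y_b^N|M_{<t}),\,I(M_t\wedge X^N|M_{<t})\big\}.
$$
With $f=X^N$, summing over $t$ and using (7) gives $H(Y_b^N|M)\ge N(C-\delta)$. Since $I(X^N\wedge Y_b^N|Q^N)\le N\log625$, the choice $f=Q^N$ gives $I(Q^N\wedge Y_b^N|M)\ge N(\log12-\delta)$. Also $I(Y_0^N\wedge Y_1^N|M)\le N\delta$. Therefore
$$
H(\Omega^N|M)\ge N(2C-3\delta), \tag{14}
$$
$$
H(Q^N|M)\ge\sum_bI(Q^N\wedge Y_b^N|M)-I(Y_0^N\wedge Y_1^N|M)\ge N(\log144-3\delta). \tag{15}
$$

**Step 2: A word at a random position.** Let $E^s$ be the first $s$ of a sequence of samples of $\Omega^N$. By the chain rule and data processing,
$$
\sum_{s<\lceil N\sqrt\delta\rceil}I(Y_{0,\iota}\wedge Y_{1,\iota}|\iota,E^s,M)\le I(Y_0^N\wedge Y_1^N|M)\le N\delta .
$$
Fix $s\le N\sqrt\delta$ whose term is at most $\sqrt\delta$. Put $E=E^s$ and $S=(\iota,E,M)$. By (9) and (15), $H(Q_\iota|S)\ge\log144-O(\sqrt\delta)$. Lemma 7 now gives
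$$
\Pr(\Omega_\iota\notin\mathcal A(S))=O(\delta^{1/4}). \tag{16}
$$

We define two bits from $\Omega_i$. Let $D_i$ be the XOR of the two bits $v$ in $Y_{0,i}$. If the two outputs have different half indices and questions $\{1,3\}$, their bits $v$ spell a word $z$, and they display $e_z^0$ and $e_z^1$. In that case let $U_i$ be the bit (6), and otherwise let $U_i=0$.

Whenever the half indices differ, $U_i=u(X_i)$. So (16) implies
$$
\Pr(U_\iota\ne u(X_\iota))=O(\delta^{1/4}). \tag{17}
$$
Under the uniform distribution on $\mathcal B_{j,z}\times\mathcal B_{\bar j,z}$, the bit $D$ has mean $(\beta(z)-1)/3$ and the bit $U$ has mean $\frac29\cdot\frac{\alpha(z)}5$. Under that distribution, therefore,
$$
\mathbb E\big[(1+3D,\ \tfrac{45}2U)\big]=(\beta(z),\alpha(z))\in\mathcal T. \tag{18}
$$

**Step 3: Each message affects essentially one of the two bits.** Let $\sigma=\lceil N\delta^{1/4}\rceil$, and let $E^+$ be a list of $2\sigma$ further samples of $\Omega^N$. From its first half form $\sigma$ samples of $U^N$, and from its second half form $\sigma$ samples of $D^N$. Let $\Gamma^a$ be the first $a$ of the former, and $\Lambda^{a'}$ the first $a'$ of the latter.

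We have $\log|\mathcal A(S)|=2C$. Using (9) and (14) on the left, and (16) with Fano's inequality on the right,
$$
2C-O(\kappa)\le H(\Omega_\iota|S,E^+)\le H(\Omega_\iota|S)\le2C+O(\kappa). \tag{19}
$$
Hence $I(\Omega_\iota\wedge E^+|S)=O(\kappa)$. By the chain rule,
$$
I(\Gamma^\sigma\wedge\Lambda^\sigma|E,M)=\sum_{a'<\sigma}I(\Gamma^\sigma\wedge D_\iota|S,\Lambda^{a'})=O(\sigma\kappa). \tag{20}
$$

Fix $a,a'\le\sigma$, and abbreviate $\Gamma=\Gamma^a$, $\Lambda=\Lambda^{a'}$, and $\mathcal C_t=(E,M_{<t})$. For $1\le t\le2T$,
$$
\begin{aligned}
I(\Gamma\wedge\Lambda|\mathcal C_{t+1})-I(\Gamma\wedge\Lambda|\mathcal C_t)
&=I(M_t\wedge\Lambda|\Gamma,\mathcal C_t)-I(M_t\wedge\Lambda|\mathcal C_t)\\
&=I(M_t\wedge\Gamma|\Lambda,\mathcal C_t)-I(M_t\wedge\Gamma|\mathcal C_t).
\end{aligned}\tag{21}
$$
For even $t$, (7) and (10) give
$$
I(M_t\wedge\Lambda|\mathcal C_t)\le I(M_t\wedge Y_0^N|\mathcal C_t)\le N\delta+O(s)=O(\sigma\kappa).
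$$
By (17), the values in $\Gamma$ have entropy $O(\sigma\kappa)$ given $X^N$ and their indices. So for odd $t$,
$$
I(M_t\wedge\Gamma|\mathcal C_t)\le I(M_t\wedge X^N|\mathcal C_t)+O(\sigma\kappa)=O(\sigma\kappa).
$$
Sum (21) over $t$, using its first line for even $t$ and its second line for odd $t$. The left side telescopes to at most the quantity in (20). Thus
$$
\sum_{t\ge2\text{ even}}I(M_t\wedge\Lambda^{a'}|\Gamma^a,\mathcal C_t)+\sum_{t\text{ odd}}I(M_t\wedge\Gamma^a|\Lambda^{a'},\mathcal C_t)=O((T+1)\sigma\kappa). \tag{22}
$$

Now take $a,a'$ uniform on $\{0,\dots,\sigma-1\}$, independent of each other and of everything else. Let
$$
\mathcal F_t=(\iota,a,a',\Gamma^a,\Lambda^{a'},E,M_{\le t}).
$$
For even $t\ge2$, the chain rule and (22) give
$$
I(M_t\wedge D_\iota|\mathcal F_{t-1})=\frac1{\sigma^2}\sum_{a<\sigma}I(M_t\wedge\Lambda^\sigma|\Gamma^a,\mathcal C_t)=O((T+1)\kappa). \tag{23}
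$$
In the same way, for odd $t$,
$$
I(M_t\wedge U_\iota|\mathcal F_{t-1})=O((T+1)\kappa). \tag{24}
$$

**Step 4: The martingale.** Define
$$
p_t=(\beta_t,\alpha_t)=\mathbb E\big[(1+3D_\iota,\ \tfrac{45}2U_\iota)\,\big|\,\mathcal F_t\big],\qquad0\le t\le2T .
$$
We verify the hypotheses of Lemma 8 with $\xi=O(\sqrt{(T+1)\kappa})$. The condition on the increments follows from (23), (24), and Pinsker's inequality.

For the start, $D^N$ is uniform on $\{0,1\}^N$ because the channel states are uniform. By (7), $H(D^N|M_0)\ge N(1-\delta)$. Then (9) gives $H(D_\iota|\mathcal F_0)\ge1-O(\kappa)$, and so $\mathbb E|\beta_0-\frac52|=O(\sqrt\kappa)$.

For the end, note that $\mathcal F_{2T}$ determines $S$. Let $\Omega'$ equal $\Omega_\iota$ when $\Omega_\iota\in\mathcal A(S)$, and a fixed element of $\mathcal A(S)$ otherwise. By (16), (19), and Fano's inequality,
$$
H(\Omega'|\mathcal F_{2T})\ge2C-O(\kappa).
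$$
By Pinsker's inequality and (16), the distribution of $\Omega_\iota$ given $\mathcal F_{2T}$ is within $O(\sqrt\kappa)$ of uniform on $\mathcal A(S)$, on average. Then (18) gives $\mathbb E\operatorname{dist}(p_{2T},\mathcal T)=O(\sqrt\kappa)$.

Lemma 8 now yields $7^{-2T}=O(\sqrt{(T+1)\kappa})$, which is (13). By Lemma 3,
$$
C-C_T(W_*)\ge c_1(T+1)^{-6}\,7^{-20T}.
$$
Since $7^{20}<2^{57}$, and $C=C_{\mathtt{OT}}(W_*)$ by Theorem 2, the theorem follows. ∎

Theorems 2 and 5 together prove (1).

## VI. Discussions

The gap to the Shannon capacity cannot be closed by adding another noisy resource. Let $W_*\times W'$ denote the parallel use of $W_*$ and a DMC $W'$.

**Corollary 9.** *For every DMC $W'$ and every $T\ge1$,*
$$
C_T(W_*\times W')\le C(W_*)+C(W')-c\,2^{-57T}.
$$

*Proof.* Delete the $W'$-components from a scheme for $W_*\times W'$. The result is a scheme for $W_*$. The first term of (7) does not increase, because
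$$
I(X^N,X'^N\wedge Y_b^N,Y_b'^N)\le I(X^N\wedge Y_b^N)+NC(W').
$$
The other terms do not increase, by data processing. Now apply Lemma 3 and (13). ∎

An apparent need for interaction can be misleading. In [6, Sec. V], a channel on two bits with OT capacity $3/4$ was proposed as a candidate for needing two rounds. With probability $1/2$ one of the bits is erased, and these positions give rate $1/2$ in one round. Otherwise a uniform bit $N$ decides whether one of the two bits, chosen at random, is flipped.

This channel in fact needs only one round. At the positions without erasure, the receiver can include $Y_1\oplus Y_2\oplus B$ in its first message, in the spirit of the masking in [8]. The sender learns $N\oplus B$, which is independent of $B$. It announces these values and encrypts $K_b$ with the bits $X_1$ at the positions where $N\oplus B=b$. These bits are known to the receiver when $b=B$, and are uniform given its view when $b=\bar B$. This supplies the remaining rate $1/4$. For $W_*$, Theorem 5 excludes every shortcut of this kind, including those that hash across positions.

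Our results have two limitations. The channel $W_*$ is designed for the purpose and has large alphabets, and we do not determine whether a binary symmetric channel can require unboundedly many rounds. Also, the two exponents in (1) do not match, so we do not know whether the gap of order $4^{-T}$ left by Protocol 1 is optimal.

## References

[1] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. STOC*, 1988, pp. 20–31.

[2] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," in *Proc. FOCS*, 1988, pp. 42–52.

[3] A. C. A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, pp. 2572–2581, 2008.

[4] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, Springer, 2013, pp. 145–166.

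[5] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," in *Proc. ITW*, 2014, pp. 35–39.

[6] S. Suda, S. Watanabe, and H. Yamaguchi, "An improved lower bound on oblivious transfer capacity via interactive erasure emulation," in *Proc. ISIT*, 2024, pp. 1872–1877. arXiv:2401.14965.

[7] S. Suda and S. Watanabe, "An improved lower bound on oblivious transfer capacity using polarization and interaction," in *Proc. ISIT*, 2025. arXiv:2501.11883.

[8] S. Koyama and S. Watanabe, "A new lower bound on oblivious transfer capacity via reverse reconciliation," arXiv:2612.46743.

[9] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, 2013. arXiv:0908.3512.

[10] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.

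[11] S. Basu, H. A. Khorasgani, H. K. Maji, and H. H. Nguyen, "Randomized functions with high round complexity," in *Proc. TCC*, 2023.

[12] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, pp. 159–180, 1986.

[13] L. Tartar, "Some remarks on separately convex functions," in *Microstructure and Phase Transition*, IMA Vol. Math. Appl. 54, Springer, 1993.

[14] L. Fortnow, J. Rompel, and M. Sipser, "On the power of multi-prover interactive protocols," *Theoret. Comput. Sci.*, vol. 134, pp. 545–557, 1994.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.
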